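\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\title{The Worst-Case Variance of Joint Synthetic Control\\ under Staggered Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how imprecise the staggered synthetic control estimator of Cao, Lu and Wu can be in a well-conditioned panel. Suppose the untreated outcomes of $N$ units are stationary and ergodic, with variances of order one and a covariance matrix of condition number at most $\kappa>1$. Suppose also that a fixed positive share of units is never treated, the number of post-treatment periods is fixed, and the matrix that the estimator inverts is bounded away from singularity. For every adoption design and every normalized linear combination of effects, the worst-case variance with a long pre-treatment sample is
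\[
N\exp\big(-2\sqrt{\lambda\log N}\big),\qquad \lambda=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
\]
up to powers of $\log N$. Difference-in-differences has bounded variance on the same class. The estimator can therefore lose a factor $N^{1-o(1)}$ however close $\kappa$ is to one. The cause is the nonnegativity of the synthetic control weights: without that constraint, the variance is bounded in $N$.
\end{abstract}

\section{Introduction}

When a policy spreads from one country or state to the next, the natural comparisons for an adopter are often other adopters. \citet{CLW}, henceforth CLW, offer a way to keep them in the analysis. They fit a synthetic control for every unit from all the others, and recover the treatment effects by least squares on the resulting $N$ equations. We call this the joint estimator. With $N$ fixed and many pre-treatment periods, they show that it is asymptotically unbiased and that an end-of-sample test based on it has correct size.

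One motivation for the method is that discarding donors can cost efficiency. It is natural to ask whether the theorems of CLW can be strengthened to a guarantee on precision. The most favorable place to look is a panel close to white noise. There, parallel trends holds, all synthetic controls fit about equally well, and difference-in-differences (DID) has bounded variance. We also grant that the system of equations is far from singular.

In this paper we find the best guarantee available in that setting, and it is very weak. Fix the number of post-treatment periods, a positive share of never-treated units, and a bound $\kappa>1$ on the condition number of the covariance matrix. The worst-case variance is then $N\exp(-2\sqrt{\lambda\log N})$ up to powers of $\log N$, with $\lambda$ as in the abstract. This exceeds $N^{0.99}$ for large $N$, even if $\kappa=1.01$. The lower bound applies to every such design and every linear parameter, including each event-time average treatment effect on the treated (ATT). The upper bound shows that the constant in the exponent is exact.

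The loss comes from hubs, that is, donors on which many synthetic controls rely at once. The joint estimator combines the prediction errors of many units, and the shock of a hub enters all of them with the same sign. A panel close to white noise has no strong factor, so it might seem to have no hubs either. We show that the nonnegativity constraint creates them. It turns weak orthogonal correlation patterns into overlapping weight vectors, and this step can be repeated about $\sqrt{\log N/\lambda}$ times.

Our work connects two literatures. The first studies systems of synthetic controls. \citet{CD} introduce the least squares step for spillover effects. They report simulations in which it beats a pure-donor estimator, and recommend the smallest eigenvalue of the system as a diagnostic. \citet{DM} solve only the equations of the affected units, and bound the amplification of errors by the inverse of the smallest singular value. Both discussions concern nearly singular systems. In our panels the matrix being inverted approaches its white-noise value. \citet{BISW} show that unequal use of donors biases synthetic control under random assignment. They give an example with binary outcomes in which every other unit selects the same donor, and propose a column-sum constraint. We show how far such concentration can go when the covariance matrix is well conditioned. To our knowledge, no worst-case variance rate for the joint estimator was known.

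The second literature concerns quadratic programs, from which we borrow tools. The ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the decay rate for inverses of banded matrices \citep{DMS} and appears in the tridiagonal examples of \citet{Nesterov}. It is also the contraction factor of Peaceman--Rachford splitting \citep{LM,GB}. Our upper bound runs that iteration for all units at once, with a truncation at each step. Our lower bound combines a tridiagonal recursion with the familiar fact that the entrywise absolute value of a Hadamard matrix has rank one.

Section 2 sets out the model and states the results. Section 3 constructs the panels that give the lower bound. Section 4 concludes. Appendix A contains the proofs, and Appendix B checks that our panels satisfy the assumptions of CLW.

\section{Variance Bounds for Staggered Adoption of Policies}

Throughout, $\nm{\cdot}$ is the Euclidean norm for vectors and the spectral norm for matrices. We write $e_i$ for a coordinate vector, $\one$ for a vector of ones, and $\one_{\cI}$ for the indicator of a set $\cI$. Numbered results of CLW refer to the three-author version.

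\subsection{A potential outcome model}

There are $N$ units and $T+S$ periods. Nobody is treated in the first $T$ periods. The set treated in period $T+s$ is $D_s$, where $\emptyset\ne D_1\subseteq\dots\subseteq D_S$, and $k_s=|D_s|$. The vector of untreated outcomes is $Y_t(0)$. The observed vector $Y_t$ adds an unrestricted effect in each treated cell. We stack these effects in $\tau$, and $A_s\tau\in\mathbb R^N$ is the effect vector in period $T+s$.

The parameter of interest is $l'\tau$, scaled so that $\nm l=1$. Individual effects, event-time ATTs and differences between policies all have this form after rescaling. Let $l^s\in\mathbb R^N$ hold the coefficients for period $T+s$, with zeros outside $D_s$. Fix $\varepsilon,\delta\in(0,1)$.

\begin{assumption}\label{a:design}
(Design) At least $\varepsilon N$ units are never treated.
\end{assumption}

\begin{assumption}\label{a:cov}
(Covariance) $\{Y_t(0)\}$ is strictly stationary and ergodic with finite second moments. The eigenvalues of $\Sigma=\Var(Y_t(0))$ lie in $[1-\delta,1+\delta]$.
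\end{assumption}

Up to a change of scale, the eigenvalue restriction says that $\Sigma$ has condition number at most $\kappa=(1+\delta)/(1-\delta)$. Define
\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \lambda=\log\frac1q,\qquad \Psi(r)=r\exp\big(-2\sqrt{\lambda\log r}\big).
\]
Then $\cosh\lambda=1/\delta$ and $\Psi(N)=N^{1-o(1)}$.

Our benchmark is DID, which subtracts each unit's pre-treatment mean and compares treated units with the average untreated unit. In period $T+s$ it uses the weights $l^s-\one_{D_s^c}\one'l^s/(N-k_s)$, whose squared norm is at most $\nm{l^s}^2/\varepsilon$. As $T\to\infty$, its limiting variance is therefore at most $2S/\varepsilon$, for every $N$.

\subsection{A quantitative invertibility assumption}

Let $\Delta_i=\{b\in\mathbb R_+^N:e_i'b=0,\ \one'b=1\}$. CLW regress unit $i$ on an intercept and the other units over the first $T$ periods, with slopes in $\Delta_i$. The slopes converge to
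\begin{equation}\label{e:sc}
b_i=\arg\min_{b\in\Delta_i}\,(b-e_i)'\Sigma(b-e_i);
\end{equation}
see \citet{FP} and Appendix B. Let $B$ have rows $b_i'$, and put $M=(I-B)'(I-B)$. The prediction errors are $u_t=(I-B)(Y_t(0)-EY_t(0))$. Comparing $b_i$ with equal weights gives $\Var(u_{i,t})\le(1+\delta)N/(N-1)$, so no unit fits badly.

The estimator inverts a sample version of $\sum_sA_s'MA_s$. This matrix is block diagonal, and its $s$-th block $M_s$ is the principal submatrix of $M$ indexed by $D_s$. Let $\mu$ be its smallest eigenvalue. CLW assume $\mu>0$. We assume more.

\begin{assumption}\label{a:inv}
(Uniform invertibility) $\mu\ge\varepsilon/2$.
\end{assumption}

When $\Sigma=I$, we have $M_s=(N/(N-1))^2(I-\one\one'/N)$, so $\mu\ge\varepsilon$. With a single treated unit, $\mu\ge1$ for every $\Sigma$ and the assumption is automatic.

\subsection{Variance of the estimated parameters}

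With fitted intercepts $\widehat a$ and slopes $\widehat B$, the joint estimator is
\[
\widehat\tau=\arg\min_g\sum_{s=1}^S\nm{(I-\widehat B)(Y_{T+s}-A_sg)-\widehat a}^2 .
\]
By Theorem 2.1 of CLW, $\widehat\tau-\tau=V_T+o_p(1)$ as $T\to\infty$ with $N$ and $S$ fixed, where
\begin{equation}\label{e:V}
V_T=\Big(\sum_sA_s'MA_s\Big)^{-1}\sum_sA_s'(I-B)'u_{T+s}.
\end{equation}
We study $\sigma^2=\Var(l'V_T)$, which does not depend on $T$. Since $T$ has already gone to infinity, error in the estimated weights plays no part. The size of $\sigma^2$ is governed by the norm of the weight matrix, which we bound first.

\begin{theorem}\label{t:B}
There are $c,C>0$, depending only on $\delta$, with the following properties.

(a) Under Assumption \ref{a:cov}, the submatrix $B_{\cI}$ formed by any $r\ge2$ rows of $B$ satisfies $\nm{B_{\cI}}^2\le C\,\Psi(r)\log r$.

(b) For all large $N$, some $\Sigma$ allowed by Assumption \ref{a:cov} has $\nm B^2\ge c\,\Psi(N)/(\log N)^2$.
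\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{t:main}
There are $c,C,N_0>0$, depending only on $(\delta,\varepsilon)$, such that the following holds for every $N\ge N_0$, every $S$, every design satisfying Assumption \ref{a:design}, and every $l$ with $\nm l=1$.

(a) Under Assumptions \ref{a:cov} and \ref{a:inv},
\[
\sigma^2\le C\,S\,\Psi(N)\log N .
\]

(b) There is a $\Sigma$, depending on the design and on $l$, such that the i.i.d.\ panel $Y_t(0)\sim\mathcal N(0,\Sigma)$ satisfies Assumptions \ref{a:cov} and \ref{a:inv} and
\[
\sigma^2\ge\frac{c\,\Psi(N)}{S(\log N)^{5/2}} .
\]
In this panel, $\nm{M_s-(I-\one\one'/N)}\le C(\log N)^{-1/4}$ for every $s$.
\end{theorem}

For fixed $S$, the largest variance over the class is thus
\[
N\exp\big(-2\sqrt{\lambda\log N}+O(\log\log N)\big).
\]
By the last statement in (b), the eigenvalues of the system are close to those under white noise and give no warning of the loss. With one treated unit and $S=1$, the ordinary demeaned synthetic control has limiting error $u_{i,T+1}$, whose variance is bounded. In that case the whole loss comes from adding the equations of the untreated units.

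\subsection{Power of the inference method}

To test $H_0:l'\tau=0$ at level $\alpha\in(0,1)$, CLW compare $(l'\widehat\tau)^2$ with the $(1-\alpha)$-quantile of the same statistic over pre-treatment blocks, following \citet{Andrews}. We take the version that uses $(\widehat a,\widehat B)$ in every block.

\begin{corollary}\label{c:power}
Fix $S$ and $\xi\in(0,1/2)$. In the panels of Theorem \ref{t:main}(b), suppose $|l'\tau|\le N^{1/2-\xi}$. Then
\[
\lim_{N\to\infty}\lim_{T\to\infty}\Pr(\text{the test rejects }H_0)=\alpha .
\]
\end{corollary}

The test keeps its size. Its power is nevertheless trivial against effects of order $N^{1/2-\xi}$ DID standard errors.

\subsection{Implications for implementation}

We next ask which changes to the procedure remove the loss. In each case $\sigma^2$ is computed as in \eqref{e:V}, from the population version of the modified procedure. Call $\sum_s(w^s)'(Y_{T+s}-EY_{T+s}(0))$ a \emph{comparison estimator} if each $w^s$ sums to zero and agrees with $l^s$ on $D_s$. The limits of DID and of the joint estimator are examples. Let $\sigma_*^2$ be the smallest variance of a comparison estimator.

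\begin{theorem}\label{t:fix}
Suppose Assumptions \ref{a:design} and \ref{a:cov} hold.

(a) Add a fixed ridge penalty $\zeta\nm b^2$, $\zeta>0$, to \eqref{e:sc}. Theorem \ref{t:main} remains true, with $\lambda$ now defined by $\cosh\lambda=(1+\zeta)/\delta$ and with constants that also depend on $\zeta$.

(b) Drop nonnegativity from $\Delta_i$. Then $\mu>0$ and $\sigma^2$ is bounded by a function of $(\delta,\varepsilon,S)$. If the outcomes are serially uncorrelated,
\[
\sigma^2\le\frac{(1+\kappa^3)^2}{4\kappa^3}\,\sigma_*^2 .
\]

(c) Keep nonnegativity and require the columns of $B$ to sum to one, as in \citet{BISW}. If the resulting $\mu$ is positive, then $\sigma^2\le8S/\mu$.

(d) Weight the $N$ equations by the pseudoinverse of $\Var(u_t)$. If $I-B$ has rank $N-1$, the estimator does not depend on $B$. If the outcomes are also serially uncorrelated, then $\sigma^2=\sigma_*^2$.
\end{theorem}

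Part (b) identifies the source of the problem. At $\kappa=1.1$ and without serial correlation, weights of unrestricted sign give a variance within $2.1\%$ of $\sigma_*^2$ for every $N$. Nonnegative weights can lose a factor $N^{1-o(1)}$. Covariance weighting as in (d) is suggested by \citet{CD} and in a footnote of CLW. It escapes the lower bound because the synthetic control weights cancel out of the estimator. These comparisons hold with $T\to\infty$, and do not rank the methods in short panels.

\section{Constructing Panels with Hubs}

\subsection{Background}

A small example shows why hubs are costly. Take $27$ independent units and $S=1$. Units 1 and 2 have variance $1$, the others have variance $100$, and only unit 1 is treated. The weights in \eqref{e:sc} are proportional to inverse variances. Units 1 and 2 give each other weight $0.8$, and each noisy unit gives weight $1/2.24$ to each of them. Hence
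\[
M_{11}=1.64+25/2.24^2\approx6.62,\qquad M_{12}=-1.6+25/2.24^2\approx3.38 .
\]
The joint counterfactual puts weight $-M_{12}/M_{11}\approx-0.51$ on the only precise donor. Its error variance is $10.4$, against $4.7$ for DID and $1.8$ for the ordinary synthetic control.

Here the hubs come from very unequal variances. Assumption \ref{a:cov} with small $\delta$ rules that out, so we create hubs in another way. Let $v$ be the normalized indicator of a group of units, and let $h$ be a normalized pattern of signs on the same group. The positive part of $h$ is $(v+h)/2$. Orthogonal sign patterns therefore acquire a common component once negative weights are removed. We repeat this step along a tree.

\subsection{The tree and the covariance matrix}

Take $N$ large, given $(\delta,\varepsilon)$, and set
\[
\omega=\sqrt{\log N/\lambda},\qquad L=\lceil\omega\rceil,\qquad p=\lfloor\omega^3\rfloor,\qquad \delta_1=\delta-2/\omega,\qquad \eta=\delta_1/4 .
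\]
Note that $\Psi(N)=Ne^{-2\lambda\omega}$. Let $n$ be the largest power of two not exceeding $N/\omega^4$. Choose powers of two $d_1,\dots,d_L$ with
\[
2\le d_j\le2e^{2\lambda j},\qquad d_1\cdots d_L=n .
\]
This is possible. The smallest admissible product is $2^L\le n$, the largest is at least $e^{\lambda L(L+1)}\ge N$, and halving one factor at a time passes through every power of two in between.

Form a rooted tree with levels $0,\dots,L$, in which each node at level $j\ge1$ has $d_j$ children. It has $n$ leaves. Assign disjoint groups of never-treated units to the nodes: $p$ units to each leaf, and $2d_j$ units to each node at level $j\ge1$. Let $\cF$ contain the units assigned to leaves and $\cH$ those assigned to other nodes. Then
\[
|\cF|=pn\le N/\omega,\qquad 2n\le|\cH|\le4n ,
\]
so there are enough never-treated units. Write $\cG=\cF\cup\cH$. The remaining $m=N-|\cG|$ units form $\cR$, which includes every treated unit. Let $P$ be the orthogonal projection onto the vectors that are supported on $\cR$ and sum to zero.

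For each node $g$, let $v_g$ be the indicator of its group, scaled to unit length. For each non-root node $g$, let $h_g$ be a nonconstant column of the Sylvester--Hadamard matrix on its parent's group, also scaled to unit length. Siblings receive different columns. The vectors $v_g$ and $h_g$ together form an orthonormal family. If $g^+$ is the parent of $g$, then $v_{g^+}+h_g$ and $v_{g^+}-h_g$ are nonnegative and have disjoint supports.

We now link the tree to the parameter. Choose a period $s$ with $\nm{l^s}^2\ge1/S$. Changing the sign of $l$ if needed, assume that the positive part $l^s_+$ has norm at least $\nm{l^s}/\sqrt2$. Put $\chi=\sqrt N\,\one'l^s/(N-k_s)$, so that $|\chi|\le\nm{l^s}/\varepsilon$. Choose $f_0\in\{0,\ l^s_+/\nm{l^s_+}\}$ such that
\begin{equation}\label{e:f0}
|\chi+\eta f_0'l^s|\ge\eta\nm{l^s}/3 .
\end{equation}
One choice works, since the two values of $\chi+\eta f_0'l^s$ differ by at least $\eta\nm{l^s}/\sqrt2$. Let $f=Pf_0$. Then $\nm f\le1$, and every entry of $f$ is at least $-m^{-1/2}$.

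The covariance matrix is
\begin{equation}\label{e:Sigma}
\Sigma=I+E_0+E_1-\frac1m\one_{\cG}\one_{\cG}',
\end{equation}
where
\begin{align*}
E_0&=\eta\sum_{g\text{ a leaf}}(v_gh_g'+h_gv_g')+\frac{\eta}{\sqrt N}(\one_{\cF}f'+f\one_{\cF}'),\\
E_1&=-\delta_1\sum_{g\text{ at levels }1,\dots,L-1}(v_gh_g'+h_gv_g').
\end{align*}
The matrices $E_0$ and $E_1$ act on orthogonal subspaces, with $\nm{E_0}\le2\eta\le\delta_1$ and $\nm{E_1}\le\delta_1$. Also $|\cG|/m\le2/\omega$. Thus $\nm{\Sigma-I}\le\delta$, as Assumption \ref{a:cov} requires.

\subsection{Results}

The synthetic controls of the units in $\cF$ have a closed form. Define $\lambda_1>0$ by $\cosh\lambda_1=1/\delta_1$, and let
\[
x_j=\frac{\sinh(\lambda_1(L+1-j))}{4\sinh(\lambda_1(L+1))}\quad(0\le j\le L+1),\qquad
\theta=\frac1{\sqrt p}\sum_{j=1}^Lx_j\sqrt{2d_j}.
\]

\begin{lemma}\label{l:leaf}
Let $N$ be large. Suppose unit $i$ belongs to the leaf $g_0$, whose successive ancestors are $g_1,\dots,g_L$. Under \eqref{e:Sigma},
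\begin{equation}\label{e:leaf}
b_i=\frac1{\sqrt p}\sum_{j=1}^Lx_j(v_{g_j}+h_{g_{j-1}})+\frac{1-\theta}{m}\one_{\cR}+\frac{\eta}{\sqrt N}f .
\end{equation}
Moreover, $\theta\le C\omega^{-1/2}$ and $x_L\ge ce^{-\lambda\omega}$, with $c,C>0$ depending only on $\delta$.
\end{lemma}

Every unit in $\cF$ thus has loading $x_L/\sqrt p=N^{-o(1)}$ on the root group, although it is uncorrelated with that group. The same units have a loading of order $N^{-1/2}$ on the treated units. The joint estimator adds up $N^{1-o(1)}$ products of these two loadings, which gives the root group a weight of size $N^{1/2-o(1)}$. The next lemma shows that the rest of the system looks like white noise.

\begin{lemma}\label{l:rest}
Let $N$ be large. For $i\in\cR$, let $b_i^0$ put equal weight on the other units of $\cR$. Under \eqref{e:Sigma}:

(a) for $i\in\cG$, the restriction of $b_i$ to $\cR$ has norm at most $2/\sqrt m$;

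(b) $\sum_{i\in\cR}\nm{b_i-b_i^0}^2\le C/\omega$, with $C$ depending only on $\delta$.
\end{lemma}

\section{Conclusion}

The unbiasedness and size results for the joint estimator cannot be supplemented by a variance bound that is uniform in the number of units. With a well-conditioned covariance matrix, a uniformly invertible system, a fixed horizon and a fixed never-treated share, the best bound is $N\exp(-2\sqrt{\lambda\log N})$ up to powers of $\log N$. We have not determined the exact power of the logarithm.

This is a worst-case result for large $N$, and it says nothing against the empirical findings of CLW. It does show that good pre-treatment fit and a well-conditioned system are not enough for precision. Since \eqref{e:upper} below bounds the variance by a multiple of $\nm{I-B}^2/\mu$, users of the method can report $\nm{I-\widehat B}$ alongside the smallest eigenvalue.

\appendix
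\numberwithin{equation}{section}
\section{Proofs of Results}

Constants $c,C>0$ may change from line to line. They depend only on $(\delta,\varepsilon)$, and only on $\delta$ where the statement says so. Terms written $o(1)$ vanish as $N\to\infty$, uniformly over designs and over $l$.

We first record a representation. Let $z^s\in\mathbb R^N$ be supported on $D_s$ and solve $M_sz^s=l^s$ there. Put $w^s=Mz^s$. By \eqref{e:V},
\begin{equation}\label{e:rep}
l'V_T=\sum_s(w^s)'\big(Y_{T+s}(0)-EY_{T+s}(0)\big).
\end{equation}
We have $\nm{(I-B)z^s}^2=(z^s)'l^s\le\nm{l^s}^2/\mu$. Hence, for any serial dependence,
\begin{equation}\label{e:upper}
\sigma^2\le S\sum_s(w^s)'\Sigma w^s\le S(1+\delta)\nm{I-B}^2/\mu .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{t:B}]
For (a), we approximate $B_{\cI}$ row by row with a matrix of small spectral norm.

\medskip\noindent\underline{Step 1}
We write \eqref{e:sc} as a fixed point. Let $\widetilde\Sigma=\Sigma/\sqrt{1-\delta^2}$, whose eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The symmetric matrix $K=(I-\widetilde\Sigma)(I+\widetilde\Sigma)^{-1}$ has $\nm K\le q$. Let $\Pi_i$ be the Euclidean projection onto $\Delta_i$. Since $\Delta_i$ is closed and convex, both $\Pi_i$ and $y\mapsto2\Pi_iy-y$ are $1$-Lipschitz.

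Put $y_i^*=b_i-\widetilde\Sigma(b_i-e_i)$. The first-order condition for \eqref{e:sc} says that $b_i=\Pi_iy_i^*$. Also,
\[
y_i^*-e_i=(I-\widetilde\Sigma)(b_i-e_i),\qquad 2b_i-y_i^*-e_i=(I+\widetilde\Sigma)(b_i-e_i).
\]
Therefore $y_i^*=e_i+K(2\Pi_iy_i^*-y_i^*-e_i)$.

\medskip\noindent\underline{Step 2}
We iterate with truncation. Start from $y_i^0=e_i$. For $j\ge1$, obtain $\beta_i^j$ from $\Pi_iy_i^{j-1}$ by setting to zero all entries that are at most $q^{2j}$. Then put
\[
y_i^j=e_i+K(2\beta_i^j-y_i^{j-1}-e_i).
\]
The entries of $\Pi_iy_i^{j-1}$ are nonnegative and sum to one. So $\beta_i^j$ has at most $q^{-2j}$ nonzero entries, and the deleted part has norm at most $q^j$.

Let $\rho_j=\max_i\nm{y_i^j-y_i^*}$. By Step 1, $\rho_0\le\sqrt{2\kappa}$ and $\rho_j\le q\rho_{j-1}+2q^{j+1}$. Thus $\rho_j\le(\rho_0+2j)q^j$, and
\begin{equation}\label{e:rowerr}
\nm{b_i-\beta_i^j}\le\rho_{j-1}+q^j\le Cjq^j .
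\end{equation}

\medskip\noindent\underline{Step 3}
We bound the spectral norms of the iterates. Let $X_j$ and $Z_j$ be the $r\times N$ matrices with rows $(\beta_i^j)'$ and $(y_i^j)'$ for $i\in\cI$. Put $\phi_j=1+\nm{Z_j}$.

For $k\ne i$, the projection has the form $(\Pi_iy)_k=(y_k+\nu)_+$ for a scalar $\nu$. Since $\sum_{k\ne i}(y_k+\nu)\le1$,
\[
0\le(\Pi_iy)_k\le|y_k|+\frac1{N-1}+\frac{\nm y}{\sqrt{N-1}} .
\]
This also holds for $k=i$. Each row and each column of $Z_{j-1}$ has norm at most $\nm{Z_{j-1}}$, and $2\le r\le N$. Each column of $X_j$ therefore has norm at most $\nm{Z_{j-1}}+\sqrt2\,\phi_{j-1}\le3\phi_{j-1}$. Applying the Cauchy--Schwarz inequality on the support of each row gives, for any $y$,
\[
\nm{X_jy}^2\le q^{-2j}\sum_{i,k}(X_j)_{ik}^2y_k^2\le9q^{-2j}\phi_{j-1}^2\nm y^2 .
\]
So $\nm{X_j}\le3q^{-j}\phi_{j-1}$. The recursion in Step 2 then yields
\[
\phi_j\le2+q(2\nm{X_j}+\phi_{j-1})\le9q^{1-j}\phi_{j-1}.
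\]
As $\phi_0=2$, we obtain $\phi_j\le2\cdot9^jq^{-j(j-1)/2}$ and
\begin{equation}\label{e:X}
\nm{X_j}\le e^{\lambda}\,9^je^{\lambda j^2/2}.
\end{equation}

\medskip\noindent\underline{Step 4}
We choose the number of iterations. Let $j_0=1+(\log9)/\lambda$ and $j=\lfloor\sqrt{\log r/\lambda}-j_0\rfloor$. If $j<1$, then $r$ is bounded in terms of $\delta$, and $\nm{B_{\cI}}\le\sqrt r$ suffices. Otherwise $\lambda(j+j_0)^2\le\log r$, which implies
\[
\lambda j^2/2+\lambda j+j\log9\le\tfrac12\log r .
\]
By \eqref{e:X}, $\nm{X_j}\le e^\lambda\sqrt r\,q^j$. By \eqref{e:rowerr}, $\nm{B_{\cI}-X_j}\le C\sqrt r\,jq^j$. Since $j\le\sqrt{\log r/\lambda}$ and $q^j\le Ce^{-\sqrt{\lambda\log r}}$, part (a) follows.

\medskip
For (b), use \eqref{e:Sigma} with a single treated unit, and let $v=v_g$ for the root $g$. Lemma \ref{l:leaf} gives $\nm{Bv}^2\ge|\cF|x_L^2/p=nx_L^2\ge c\Psi(N)/\omega^4$.
\end{proof}

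\begin{proof}[\bf Proof of Lemma \ref{l:leaf}]
The sequence $x_j$ decreases from $x_0=1/4$ to $x_{L+1}=0$ and satisfies
\begin{equation}\label{e:rec}
2x_j=\delta_1(x_{j-1}+x_{j+1}),\qquad 1\le j\le L .
\end{equation}
We have $\lambda\le\lambda_1\le\lambda+C/\omega$. Hence $x_j\le e^{-\lambda j}/4$, and $\theta\le L/(2\sqrt p)\le C\omega^{-1/2}$. Also,
\[
x_L\ge\tfrac14(1-e^{-2\lambda_1})e^{-\lambda_1L}\ge ce^{-\lambda\omega}.
\]

Let $b$ be the right side of \eqref{e:leaf}. Its first term is nonnegative, is supported on $\cH$, and has total mass $\theta$. On $\cR$, its entries are at least $(1-\theta-\eta)/m>0$. Since $\one'f=0$, we have $b\in\Delta_i$.

Put $y=b-e_i$. Then $v_{g_0}'y=-p^{-1/2}$, $\one_{\cF}'y=-1$, $\one_{\cG}'y=\theta-1$ and $f'y=\eta\nm f^2/\sqrt N$. Orthonormality gives
\begin{align*}
E_0y&=\frac{\eta}{\sqrt p}(x_1v_{g_0}-h_{g_0})+\frac{\eta^2\nm f^2}{N}\one_{\cF}-\frac{\eta}{\sqrt N}f,\\
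E_1y&=-\frac{\delta_1}{\sqrt p}\sum_{j=1}^{L-1}(x_{j+1}v_{g_j}+x_jh_{g_j}).
\end{align*}
Recall that $\eta=\delta_1x_0$ and $x_{L+1}=0$. For $1\le j\le L$, the coefficient of $v_{g_j}$ in $\sqrt p\,(I+E_0+E_1)y$ is therefore $x_j-\delta_1x_{j+1}$, and that of $h_{g_{j-1}}$ is $x_j-\delta_1x_{j-1}$. These sum to zero by \eqref{e:rec}. It follows that
\[
\Sigma y=\frac{1-\theta}{m}\one-e_i+\psi,
\]
where
\[
\psi=\frac{\eta x_1}{\sqrt p}v_{g_0}+\frac{\eta^2\nm f^2}{N}\one_{\cF}+\frac1{\sqrt p}\sum_{j=1}^L(x_j-\delta_1x_{j+1})(v_{g_j}-h_{g_{j-1}}).
\]
The vector $\psi$ is nonnegative, and its support is disjoint from that of $b$. For every $\widetilde b\in\Delta_i$ we thus have $(\widetilde b-b)'\Sigma y=\widetilde b'\psi\ge0$. This is the first-order condition of the strictly convex problem \eqref{e:sc}, so $b_i=b$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:rest}]
(a) Hold the coordinates of $b_i$ in $\cG$ fixed. By \eqref{e:Sigma}, its restriction $\beta$ to $\cR$ minimizes
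\[
\nm\beta^2+\frac{2\eta}{\sqrt N}\,\big[\one_{\cF}'(b_i-e_i)\big]\,f'\beta
\]
over nonnegative vectors with a given total mass, which is at most one. Since $|\one_{\cF}'(b_i-e_i)|\le1$, the minimizer is the projection onto that set of a vector of norm at most $\eta/\sqrt N$. The projection of zero has equal entries and norm at most $1/\sqrt m$. Projections are $1$-Lipschitz, which proves the claim.

(b) Let $y=b_i-b_i^0$, so that $y_i=0$ and $\one'y=0$. We have
\[
\Sigma(b_i^0-e_i)=b_i^0-e_i-\frac{m}{m-1}\frac{\eta f_i}{\sqrt N}\one_{\cF},\qquad y'(b_i^0-e_i)=-\frac{\one_{\cG}'y}{m-1}.
\]
The first-order condition $y'\Sigma(b_i-e_i)\le0$ gives
\[
(1-\delta)\nm y^2\le-y'\Sigma(b_i^0-e_i)\le\sqrt{|\cG|}\,\nm y\Big(\frac1{m-1}+\frac{|f_i|}{\sqrt N}\Big).
\]
Cancel $\nm y$, square, and sum over $i\in\cR$. As $\nm f\le1$, the sum is at most $C|\cG|/N\le C/\omega$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
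Part (a) follows from \eqref{e:upper} and Theorem \ref{t:B}(a) with $r=N$. For part (b), take $\Sigma$ from \eqref{e:Sigma}.

\medskip\noindent\underline{Step 1}
We verify invertibility. For $i\in\cR$, we have $e_i-b_i^0=\frac{m}{m-1}Pe_i$. By Lemma \ref{l:rest} and $|\cG|/m\le2/\omega$, the columns of $I-B$ indexed by $\cR$ differ from those of $P$ by a matrix of norm at most $C\omega^{-1/2}$. Every $D_s$ lies in $\cR$, so
\begin{equation}\label{e:Ms}
\nm{M_s-(I-\one\one'/m)}\le C\omega^{-1/2}\quad\text{for all }s .
\end{equation}
Replacing $m$ by $N$ changes the matrix by at most $|\cG|/m$ in norm. This proves the last statement of (b). It also gives $\mu\ge\varepsilon-o(1)$, and hence Assumption \ref{a:inv}.

\medskip\noindent\underline{Step 2}
We compute the exposure of the units in $\cF$ to the treated units. Let $s$ be the period chosen in Section 3, and write $z=z^s$. Then $\nm z\le2\nm{l^s}/\varepsilon$. By \eqref{e:Ms}, the restriction of $Pz$ to $D_s$ differs from $l^s$ by a vector of norm $o(1)\nm{l^s}$. Taking inner products with $f_0$ and with $\one_{D_s}$ gives
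\[
f'z=f_0'l^s+o(1)\nm{l^s},\qquad \Big(1-\frac{k_s}{m}\Big)\one'z=\one'l^s+o(1)\sqrt N\nm{l^s}.
\]
Since $m=N-o(N)$ and $N-k_s\ge\varepsilon N$, the second relation says that $\sqrt N\,\one'z/m=\chi+o(1)\nm{l^s}$. By Lemma \ref{l:leaf}, $b_i'z$ takes the same value for all $i\in\cF$, and
\[
\sqrt N\,b_i'z=(1-\theta)\frac{\sqrt N\,\one'z}{m}+\eta f'z=\chi+\eta f_0'l^s+o(1)\nm{l^s}.
\]
By \eqref{e:f0}, $|b_i'z|\ge\eta\nm{l^s}/(4\sqrt N)$ for large $N$.

\medskip\noindent\underline{Step 3}
We bound the weight on the root group. Let $v=v_g$ for the root $g$. Then
\[
v'w^s=\sum_{i=1}^N\big[(I-B)v\big]_i\big[(I-B)z\big]_i .
\]
We split this sum over $\cF$, $\cH$ and $\cR$.

For $i\in\cF$, the summand is $(x_L/\sqrt p)\,b_i'z$. There are $pn$ equal summands, so their total has absolute value at least
\begin{equation}\label{e:main}
c\sqrt p\;\frac{ne^{-\lambda\omega}}{\sqrt N}\nm{l^s}.
\end{equation}

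For $\cH$, note that $\log|\cH|=\log N-O(\log\omega)$, so $\sqrt{\lambda\log|\cH|}=\lambda\omega-o(1)$. Theorem \ref{t:B}(a) gives $\nm{B_{\cH}}\le C\omega\sqrt n\,e^{-\lambda\omega}$. Lemma \ref{l:rest}(a) gives $|[(I-B)z]_i|\le2\nm z/\sqrt m$ for $i\in\cH$. By the Cauchy--Schwarz inequality, these units contribute in absolute value at most
\[
(1+\nm{B_{\cH}})\cdot2\sqrt{|\cH|/m}\,\nm z\le C\omega\,\frac{ne^{-\lambda\omega}}{\sqrt N}\nm{l^s}.
\]
This is negligible relative to \eqref{e:main}, because $\sqrt p/\omega\to\infty$.

For $i\in\cR$, we have $[(I-B)v]_i=-(b_i-b_i^0)'v$. By Lemma \ref{l:rest}(b) and $\nm{(I-B)z}\le\nm{l^s}/\sqrt\mu$, these units contribute $o(1)\nm{l^s}$. This too is negligible, since \eqref{e:main} is at least $c\sqrt{\Psi(N)}\,\omega^{-5/2}\nm{l^s}$.

\medskip\noindent\underline{Step 4}
We conclude that $\nm{w^s}\ge|v'w^s|\ge c\sqrt{\Psi(N)}\,\omega^{-5/2}\nm{l^s}$. The periods are independent and $\nm{l^s}^2\ge1/S$, so \eqref{e:rep} gives
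\[
\sigma^2\ge(1-\delta)\nm{w^s}^2\ge\frac{c\,\Psi(N)}{S\,\omega^5}.
\]
Since $\omega^2=\log N/\lambda$, this is the stated bound.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:power}]
Let $Z$ be standard normal and let $c_\alpha$ be the $(1-\alpha)$-quantile of $|Z|$. By Lemma \ref{l:prim}, the results of CLW apply. Step 3 of the proof of their Theorem 2.2 shows that the critical value converges in probability to the $(1-\alpha)$-quantile of $(l'V_T)^2$, which is $\sigma^2c_\alpha^2$. The critical value uses only pre-treatment data, so this holds for any $\tau$. By \eqref{e:V}, $l'\widehat\tau$ converges in distribution to $l'\tau+\sigma Z$. The limiting rejection probability is therefore $\Pr(|Z+l'\tau/\sigma|>c_\alpha)$. Theorem \ref{t:main}(b) gives $l'\tau/\sigma\to0$ as $N\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:fix}]
(a) On $\Delta_i$ we have $\nm{b-e_i}^2=1+\nm b^2$. The penalized weights are thus the unpenalized weights for $(\Sigma+\zeta I)/(1+\zeta)$. This map sends the matrices allowed by Assumption \ref{a:cov} onto those allowed with $\delta/(1+\zeta)$ in place of $\delta$. The proof of Theorem \ref{t:main} bounds the norms $\nm{w^s}$, which depend on $\Sigma$ only through $B$. Since $(w^s)'\Sigma w^s$ lies between $(1-\delta)\nm{w^s}^2$ and $(1+\delta)\nm{w^s}^2$, both variance bounds carry over.

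(b) Let $H=I-\one\one'/N$ and let $Q$ be the pseudoinverse of $H\Sigma H$. Among zero-sum vectors $y$ with $y_i=1$, the minimizer of $y'\Sigma y$ is $Qe_i/Q_{ii}$. Hence $I-B=\Lambda^{-1}Q$ with $\Lambda=\operatorname{diag}(Q_{ii})$, and
\[
M=Q^{1/2}GQ^{1/2},\qquad G=Q^{1/2}\Lambda^{-2}Q^{1/2}.
\]
Both $\Lambda$ and the restriction of $Q$ to $\one^\perp$ have condition number at most $\kappa$. On $\one^\perp$, the eigenvalues of $G$ therefore lie in an interval $[\gamma_1,\gamma_2]$ with $\gamma_1>0$ and $\gamma_2/\gamma_1\le\kappa^3$.

Fix $s$, and view $l^s$ as a vector indexed by $D_s$. Let $X$ consist of the columns of $Q^{1/2}$ indexed by $D_s$. It has full column rank because $k_s<N$, so $M_s=X'GX$ is invertible. Write $X=U\Theta$ with $U'U=I$ and $\Theta$ invertible, and put $\widetilde l=(\Theta')^{-1}l^s$. Any zero-sum $w$ equals $Q^{1/2}y$ for some $y\in\one^\perp$, and then $w'\Sigma w=\nm y^2$. It agrees with $l^s$ on $D_s$ exactly when $U'y=\widetilde l$. The smallest possible value of $w'\Sigma w$ is thus $\nm{\widetilde l}^2$.

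The joint estimator has $y=GUW^{-1}\widetilde l$, where $W=U'GU$. We apply the standard argument for the matrix Kantorovich inequality \citep{MO}. On $\one^\perp$ we have $G^2\preceq(\gamma_1+\gamma_2)G-\gamma_1\gamma_2I$, so
\[
\nm y^2\le\widetilde l\,'\big[(\gamma_1+\gamma_2)W^{-1}-\gamma_1\gamma_2W^{-2}\big]\widetilde l\le\frac{(\gamma_1+\gamma_2)^2}{4\gamma_1\gamma_2}\nm{\widetilde l}^2 .
\]
Summing over $s$ proves the displayed bound. The DID weights are feasible, so $\nm{\widetilde l}^2\le2\nm{l^s}^2/\varepsilon$. The first inequality in \eqref{e:upper} then bounds $\sigma^2$ under any serial dependence.

(c) A doubly stochastic matrix has spectral norm one. Apply \eqref{e:upper} with $\nm{I-B}\le2$.

(d) Put $J=(I-B)(H\Sigma H)^{1/2}$. Then $\Var(u_t)=JJ'$ and $I-B=JQ^{1/2}$. The row space of $J$ is $\one^\perp$, so $J'(JJ')^+J=H$. It follows that $(I-B)'\Var(u_t)^+(I-B)=Q$. The weighted estimator is given by \eqref{e:rep} with $Q$ in place of $M$, and $Q$ does not involve $B$. This is the case $G=H$ of the calculation in (b), for which $\nm y^2=\nm{\widetilde l}^2$.
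\end{proof}

\section{Verifying the High-Level Assumptions}

Let $a=(I-B)EY_t(0)$. Assumption 2.2 of CLW requires that $u_t$ be stationary with mean zero, that $(\widehat a,\widehat B)$ be consistent for $(a,B)$, and that $(\widehat B-B)Y_{T+s}(0)=o_p(1)$. Together with invertibility, it yields \eqref{e:V}. Their Assumption 2.3, used for the test, adds three requirements:
\begin{itemize}
\item $u_t$ is ergodic with finite second moments;
\item for some nonrandom positive definite $\Gamma_T$, we have $\max_{t\le T+S}\nm{\Gamma_T^{-1}(1,Y_t')'}=O_p(1)$ and $(\widehat a-a,\widehat B-B)\Gamma_T=o_p(1)$;
\item the limiting null distribution function is continuous and increasing at its $(1-\alpha)$-quantile.
\end{itemize}

\begin{lemma}\label{l:prim}
Our Assumption \ref{a:cov} implies Assumption 2.2 of CLW. The Gaussian panels of Theorem \ref{t:main}(b) also satisfy their Assumption 2.3.
\end{lemma}

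\begin{proof}[\bf Proof]
After concentrating out the intercept, $\widehat b_i$ solves \eqref{e:sc} with the pre-treatment sample covariance $\widehat\Sigma$ in place of $\Sigma$. Adding the two first-order conditions gives
\[
(\widehat b_i-b_i)'\Sigma(\widehat b_i-b_i)\le(\widehat b_i-b_i)'(\Sigma-\widehat\Sigma)(\widehat b_i-e_i).
\]
Hence $\nm{\widehat b_i-b_i}\le\sqrt2\,\nm{\widehat\Sigma-\Sigma}/(1-\delta)$. Also $\widehat a=(I-\widehat B)\bar Y$, where $\bar Y$ is the pre-treatment mean. The ergodic theorem proves the first claim.

In the i.i.d.\ Gaussian case, both estimation errors are $O_p(T^{-1/2})$ and $\max_t\nm{Y_t}=O_p(\sqrt{\log T})$. So $\Gamma_T=\sqrt{\log(T+1)}\,I$ works. The limiting null distribution is that of $\sigma^2Z^2$, with $Z$ standard normal and $\sigma>0$.
\end{proof}

\end{document}
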